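# A Short Convergence Proof for Subsampled Hessian Newton Methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, Conjugate gradient, Cauchy decrease, Global convergence.

## Abstract

Wang, Huang and Lin improved the subsampled Hessian Newton method by minimizing the full quadratic model over a plane that contains the subsampled direction. They proved that the gradients at the iterates tend to zero. Their argument uses a basis of a Krylov subspace to bound the angle and the length of the search direction, and then invokes a general line-search theorem. We give a simpler proof under the same assumptions. The idea is to compare values of quadratic models, so that a single chain of inequalities replaces the geometric estimates. The proof uses no conjugacy property and no external convergence theorem. It also gives an explicit decrease of the objective function at every iteration.

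## 1 Introduction

Many classifiers are trained on data $(y_i,\boldsymbol{x}_i)$, $i=1,\dots,l$, by minimizing

$$
f(\boldsymbol{w})=\frac12\boldsymbol{w}^T\boldsymbol{w}+\frac{C}{l}\sum_{i=1}^l \xi(\boldsymbol{w};\boldsymbol{x}_i,y_i), \tag{1}
$$

where $\xi$ is a convex loss and $C>0$. A product with the Hessian of $f$ requires a pass over all the data. To lower this cost, Byrd et al. [2011] and Martens [2010] run the conjugate gradient (CG) method with a curvature matrix computed from a sample. Wang et al. [2015] then correct the CG output by combining it with a second vector, using the full Hessian to select the two coefficients. Their main theorem states that $\nabla f(\boldsymbol{w}_k)\to\boldsymbol{0}$ along the resulting iterates.

The difficulty in this theorem is that the search direction is two steps removed from the gradient. CG turns the gradient into a vector $\boldsymbol{d}$ using one matrix, and the correction turns $\boldsymbol{d}$ into a vector $\boldsymbol{p}$ using another. Wang et al. [2015] follow the lengths of these vectors through both steps in order to bound the angle between $\boldsymbol{p}$ and the gradient.

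We follow the value of the quadratic model instead. CG does at least as well as a gradient step on the subsampled model. Rescaling $\boldsymbol{d}$ carries this decrease over to the full model, and $\boldsymbol{p}$ does at least as well on the full model as any multiple of $\boldsymbol{d}$.

Section 2 describes the algorithm and the earlier work on which we draw. Section 3 contains the entire proof. Section 4 applies it to three standard losses.

## 2 Subsampled Hessian Newton-CG Method with Two Directions

We recall Algorithm 2 of Wang et al. [2015]. From now on $f:R^n\to R$ is any continuously differentiable function; it need not be convex or of the form (1). At the iterate $\boldsymbol{w}_k$ we have the gradient $\boldsymbol{g}_k=\nabla f(\boldsymbol{w}_k)$ and two symmetric matrices. They are the full (possibly generalized) Hessian $H_k$ and its counterpart $H_{S_k}$ for a sample $S_k$. When discussing one iteration, we omit $k$ and write

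$$
q(\boldsymbol{s})=\boldsymbol{g}^T\boldsymbol{s}+\frac12\boldsymbol{s}^TH\boldsymbol{s},
\qquad
q_S(\boldsymbol{s})=\boldsymbol{g}^T\boldsymbol{s}+\frac12\boldsymbol{s}^TH_S\boldsymbol{s}. \tag{2}
$$

An iteration first applies CG [Hestenes and Stiefel, 1952] to $H_S\boldsymbol{s}=-\boldsymbol{g}$. With residuals $\boldsymbol{r}_j=-\boldsymbol{g}-H_S\boldsymbol{s}_j$, it starts from $\boldsymbol{s}_0=\boldsymbol{0}$ and $\boldsymbol{u}_0=\boldsymbol{r}_0=-\boldsymbol{g}$, and computes

$$
\boldsymbol{s}_{j+1}=\boldsymbol{s}_j+\frac{\|\boldsymbol{r}_j\|^2}{\boldsymbol{u}_j^TH_S\boldsymbol{u}_j}\boldsymbol{u}_j,
\qquad
\boldsymbol{u}_{j+1}=\boldsymbol{r}_{j+1}+\frac{\|\boldsymbol{r}_{j+1}\|^2}{\|\boldsymbol{r}_j\|^2}\boldsymbol{u}_j. \tag{3}
$$

It returns $\boldsymbol{d}=\boldsymbol{s}_j$ as soon as

$$
\|\boldsymbol{r}_j\|\le\sigma\|\boldsymbol{g}\|\quad\text{or}\quad j=\mathrm{CG}_{\max}. \tag{4}
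$$

Next, for a second vector $\bar{\boldsymbol{d}}$, the search direction $\boldsymbol{p}$ is the solution of

$$
\min_{\boldsymbol{s}}\ q(\boldsymbol{s})\quad\text{subject to}\quad \boldsymbol{s}=\beta_1\boldsymbol{d}+\beta_2\bar{\boldsymbol{d}},\quad \beta_1,\beta_2\in R. \tag{5}
$$

If $H$ is positive definite, then $\boldsymbol{p}$ exists and is unique, even when $\boldsymbol{d}$ and $\bar{\boldsymbol{d}}$ are linearly dependent. Finally, a step size $\alpha$ is accepted if

$$
f(\boldsymbol{w}+\alpha\boldsymbol{p})-f(\boldsymbol{w})\le\eta\alpha\,\boldsymbol{g}^T\boldsymbol{p}. \tag{6}
$$

> **Algorithm 1** The method of Wang et al. [2015]
>
> Input: $\boldsymbol{w}_0$, an integer $\mathrm{CG}_{\max}\ge1$, and $\eta,\sigma\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Select $S_k$ and compute $\boldsymbol{d}_k$ by (3)–(4).
> 2. Select any $\bar{\boldsymbol{d}}_k$ and compute $\boldsymbol{p}_k$ by (5).
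> 3. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (6).
> 4. Set $\boldsymbol{w}_{k+1}=\boldsymbol{w}_k+\alpha_k\boldsymbol{p}_k$.

The original algorithm takes $\boldsymbol{w}_0=\bar{\boldsymbol{d}}_0=\boldsymbol{0}$. These choices play no role below.

### 2.1 Relations with Prior Convergence Analyses

Several later studies treat related methods. The common-directions framework of Lee et al. [2022] minimizes a quadratic model over a subspace that contains a direction satisfying an angle condition; see also the account in Section 2.1 of Lapucci et al. [2024]. To reach Algorithm 1 by this route, one needs an angle condition for the CG output in addition to the analysis of the framework. Yen and Lin [2021] use subsampled Newton directions in a common-directions method. Lapucci et al. [2024, Proposition 3] derive length and descent bounds for a plane that contains the gradient, which the plane in (5) need not do. Roosta-Khorasani and Mahoney [2016] analyze inexact subsampled Newton directions that meet a residual tolerance, whereas (4) may stop CG before the tolerance is met.

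The tools we use are classical. Comparing a step with a gradient step on the model is the Cauchy-decrease argument of trust-region methods [Powell, 1970], applied to truncated CG by Steihaug [1983]. Dividing a Newton step by a relative curvature bound appears, for example, in Gower et al. [2019]. The lower bound on the step size goes back to Armijo [1966]. Closest in spirit is the line-search analysis of Lee and Wright [2019], in which the direction is assumed to achieve a fixed fraction of the optimal model decrease. Our contribution is to observe that these tools carry a model decrease through both stages of Algorithm 1, so that no angle condition is needed.

## 3 Convergence

We first prove Theorem 1 of Wang et al. [2015]. Their second convergence result, in which the sub-problem is also subsampled, is then a special case.

### 3.1 Convergence of Using the Full Hessian in (5)

Write $A\preceq B$ if $B-A$ is positive semi-definite. Conditions (17)–(19) of Wang et al. [2015] say that, for positive constants $m,M,\bar m,\bar M$ and all $k$,

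$$
mI\preceq H_{S_k}\preceq MI, \tag{7}
$$

$$
\bar mH_{S_k}\preceq H_k\preceq\bar MH_{S_k}. \tag{8}
$$

In particular, $H_k\succeq m\bar mI$, so (5) is well defined.[^1]

**Theorem 1** (Wang et al., 2015)**.** *Suppose that $f$ is continuously differentiable and that*

1. *the set $\{\boldsymbol{w}: f(\boldsymbol{w})\le f(\boldsymbol{w}_0)\}$ is bounded;*
2. *$\nabla f$ is Lipschitz continuous with constant $L>0$;*
3. *the matrices satisfy (7) and (8).*

*Then the iterates of Algorithm 1 satisfy $\lim_{k\to\infty}\nabla f(\boldsymbol{w}_k)=\boldsymbol{0}$.*

*Proof.* Consider one iteration. If $\boldsymbol{g}=\boldsymbol{0}$, then $\boldsymbol{p}=\boldsymbol{0}$ and the iterates remain at a stationary point. So let $\boldsymbol{g}\ne\boldsymbol{0}$. Because $\sigma<1$, CG takes at least one step.

Each CG step minimizes $q_S$ along its line. Indeed, $\boldsymbol{r}_0^T\boldsymbol{u}_0=\|\boldsymbol{r}_0\|^2$, and the two formulas in (3) give in turn

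$$
\boldsymbol{r}_j^T\boldsymbol{u}_j=\|\boldsymbol{r}_j\|^2
\ \Longrightarrow\
\boldsymbol{r}_{j+1}^T\boldsymbol{u}_j=0
\ \Longrightarrow\
\boldsymbol{r}_{j+1}^T\boldsymbol{u}_{j+1}=\|\boldsymbol{r}_{j+1}\|^2 .
$$

Thus, at every step taken, $\boldsymbol{u}_j$ is nonzero and orthogonal to $\nabla q_S(\boldsymbol{s}_{j+1})=-\boldsymbol{r}_{j+1}$. The first line contains $-\boldsymbol{g}/M$ and later steps cannot increase $q_S$, so

$$
q_S(\boldsymbol{d})\le q_S(-\boldsymbol{g}/M). \tag{9}
$$

By (5), the function $t\mapsto q(t\boldsymbol{p})$ has zero derivative at $t=1$. Hence

$$
-\boldsymbol{g}^T\boldsymbol{p}=\boldsymbol{p}^TH\boldsymbol{p}\ge m\bar m\|\boldsymbol{p}\|^2, \tag{10}
$$

and we obtain the chain

$$
\frac12\boldsymbol{g}^T\boldsymbol{p}
=q(\boldsymbol{p})
\le q\Big(\frac{\boldsymbol{d}}{\bar M}\Big)
\le\frac{q_S(\boldsymbol{d})}{\bar M}
\le\frac{q_S(-\boldsymbol{g}/M)}{\bar M}
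\le-\frac{\|\boldsymbol{g}\|^2}{2M\bar M}. \tag{11}
$$

Its four inequalities use, in order, the feasibility of $\boldsymbol{d}/\bar M$ in (5), the bound $H\preceq\bar MH_S$, inequality (9), and the bound $H_S\preceq MI$.

For $\alpha>0$, the Lipschitz condition and (10) give

$$
f(\boldsymbol{w}+\alpha\boldsymbol{p})-f(\boldsymbol{w})
\le\int_0^\alpha\big(\boldsymbol{g}^T\boldsymbol{p}+Lt\|\boldsymbol{p}\|^2\big)\,dt
\le\Big(1-\frac{L\alpha}{2m\bar m}\Big)\alpha\,\boldsymbol{g}^T\boldsymbol{p}.
$$

Therefore every $\alpha\le2(1-\eta)m\bar m/L$ satisfies (6), and halving stops at some $\alpha_k\ge\bar\alpha\equiv\min\{1,(1-\eta)m\bar m/L\}$. By (6) and (11),

$$
f(\boldsymbol{w}_k)-f(\boldsymbol{w}_{k+1})\ge c\,\|\boldsymbol{g}_k\|^2,
\qquad\text{where } c=\frac{\eta\bar\alpha}{M\bar M}. \tag{12}
$$

The values $f(\boldsymbol{w}_k)$ decrease, and they are bounded below because the sublevel set is compact. Hence the left-hand side of (12) tends to zero, and so does $\boldsymbol{g}_k$. □

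Of the three main inequalities in the original proof, only (10) remains; it is (21) in Wang et al. [2015]. The other two, their (24) and (27), rest on the projection property of CG over the whole Krylov subspace. They are followed there by an angle bound, lower and upper bounds on $\|\boldsymbol{p}\|$, and an appeal to Theorem 11.7 of Griva et al. [2009]. The proof above needs none of these steps, and it includes the facts about CG and backtracking that it uses.

The shorter argument is also sharper. The original inequalities combine to give

$$
-\boldsymbol{g}^T\boldsymbol{p}\ge\frac{m^3\bar m}{M^4\bar M^2}\|\boldsymbol{g}\|^2,
\qquad\text{while (11) gives}\qquad
-\boldsymbol{g}^T\boldsymbol{p}\ge\frac{1}{M\bar M}\|\boldsymbol{g}\|^2 .
$$

The latter is an equality when $H_S=MI$ and $H=M\bar MI$. Moreover, the first assumption of Theorem 1 was used only to ensure that $f^*\equiv\inf f$ is finite. Under this weaker condition, summing (12) yields

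$$
\min_{0\le k<K}\|\boldsymbol{g}_k\|^2\le\frac{f(\boldsymbol{w}_0)-f^*}{cK}.
$$

### 3.2 Convergence of Using the Subsampled Hessian in (5)

For problems with many variables, Wang et al. [2015] replace $q$ by $q_S$ in (5). Our proof uses the symmetric matrix $H_k$ only through (5) and (8). We may therefore take $H_k=H_{S_k}$ and $\bar m=\bar M=1$, and both Theorem 1 and (12) hold for this variant.

## 4 Examples: Logistic Regression, l2-loss SVM and Maximum Entropy

Consider (1) with the logistic, squared hinge or maximum entropy loss. The (generalized) Hessian of one loss term is $\theta\boldsymbol{x}_i\boldsymbol{x}_i^T$ with $0\le\theta\le2$ in the first two cases. In the third case it is $(\operatorname{diag}(\boldsymbol{\pi})-\boldsymbol{\pi}\boldsymbol{\pi}^T)\otimes\boldsymbol{x}_i\boldsymbol{x}_i^T$ for a probability vector $\boldsymbol{\pi}$. With $\rho=2\max_i\|\boldsymbol{x}_i\|^2$, each of these matrices lies between $0$ and $\rho I$, and each loss term has a $\rho$-Lipschitz gradient.

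It follows that $H_k$ and $H_{S_k}$ lie between $I$ and $(1+C\rho)I$ for every nonempty sample. Since also $f(\boldsymbol{w})\ge\|\boldsymbol{w}\|^2/2$, Theorem 1 applies with

$$
m=1,\qquad L=M=\bar M=1+C\rho,\qquad \bar m=\frac{1}{1+C\rho}.
$$

Here $f$ is strongly convex with modulus one, so

$$
f^*\ge f(\boldsymbol{w}_k)+\min_{\boldsymbol{s}}\Big(\boldsymbol{g}_k^T\boldsymbol{s}+\frac12\|\boldsymbol{s}\|^2\Big)=f(\boldsymbol{w}_k)-\frac12\|\boldsymbol{g}_k\|^2 .
$$

Together with (12), this gives linear convergence for every choice of $S_k$, $\bar{\boldsymbol{d}}_k$ and $\mathrm{CG}_{\max}$:

$$
f(\boldsymbol{w}_{k+1})-f^*\le(1-2c)\big(f(\boldsymbol{w}_k)-f^*\big).
$$

## 5 Conclusions

We have given a short, self-contained proof of the convergence theorem of Wang et al. [2015]. Its core is the chain (11), which passes the decrease of one gradient step through CG and through the two-dimensional sub-problem. CG enters only through (9), so the same proof covers any inner solver that does at least as well as that gradient step.

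## References

L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16(1):1–3, 1966.

R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. *SIAM Journal on Optimization*, 21(3):977–995, 2011.

R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. arXiv:1905.10874, 2019.

I. Griva, S. G. Nash, and A. Sofer. *Linear and Nonlinear Optimization*. SIAM, second edition, 2009.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

M. Lapucci, G. Liuzzi, S. Lucidi, D. Pucci, and M. Sciandrone. A globally convergent gradient method with momentum. arXiv:2403.17613, 2024.

C.-p. Lee, P.-W. Wang, and C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. *Mathematical Programming Computation*, 2022. doi:10.1007/s12532-022-00219-z.

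C.-p. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. *Computational Optimization and Applications*, 72:641–674, 2019.

J. Martens. Deep learning via Hessian-free optimization. In *Proceedings of the 27th International Conference on Machine Learning (ICML)*, 2010.

M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, pages 31–65. Academic Press, 1970.

F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods I: Globally convergent algorithms. arXiv:1601.04737, 2016.

T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20(3):626–637, 1983.

C.-C. Wang, C.-H. Huang, and C.-J. Lin. Subsampled Hessian Newton methods for supervised learning. *Neural Computation*, 27(8):1766–1795, 2015.

J.-N. Yen and C.-J. Lin. Limited-memory common-directions method with subsampled Newton directions for large-scale linear classification. In *Proceedings of the IEEE International Conference on Data Mining (ICDM)*, 2021.

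[^1]: The introduction of Wang et al. [2015] writes $\bar m\ge0$, but their proof divides by $\bar m$; see their (28). Positivity is needed even to define the algorithm. For example, let $f$ be a one-dimensional Huber function with $w_0$ inside a linear piece, and let $H_{S_0}=1$. Then $H_0=0$ and $g_0\ne0$, so (5) has no solution. For (1) with convex losses, positivity is automatic, because $H_k\succeq(|S_k|/l)H_{S_k}\succeq H_{S_k}/l$.
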